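\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,graphicx,hyperref}
\usepackage[linesnumbered,ruled]{algorithm2e}
\SetKwInput{KwInput}{Input}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand\HH{\mathcal{H}}
\newcommand\HB{\overline{\mathcal{H}}}
\newcommand\FF{\mathcal{F}}
\newcommand\CC{\mathcal{C}}
\newcommand\X{\mathcal{X}}
\newcommand\E{\mathbb{E}}
\newcommand\I{\mathbb{I}}
\newcommand\eps{\varepsilon}
\newcommand\ld{\mathtt{LD}}
\newcommand\repd{\mathtt{RepDim}}
\newcommand\AT{\mathsf{AboveThreshold}}
\newcommand\Rel{\mathsf{Release}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\err}{err}
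\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\slope}{slope}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{KL}

\title{The Optimal Growth Rate of Mistakes\\ in Differentially Private Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Wang, and Ye showed that a differentially private (DP) online learner must make $\Omega(d\log T/\eps)$ mistakes in $T$ rounds on any nontrivial class of Littlestone dimension $d$. We prove that under approximate DP with polynomially small $\delta$, this is the right answer for every such class as $T\to\infty$. Our learner makes $O(d\log(T/\delta)/\eps)$ mistakes, plus a term independent of $T$ and $\delta$, even against an adaptive adversary. The best previous coefficients of $\log T$ were $d^{9.5}$ against oblivious adversaries and $2^{2^{O(d)}}$ against adaptive ones. Under pure DP the answer is different. Over classes of Littlestone dimension $d$ and representation dimension $r$, the optimal mistake bound against oblivious adversaries is $\Theta(d\,r\log T/\eps)$ as $T\to\infty$. In terms of $r$ alone it is $\Theta(r^2\log T/\eps)$, already for $T\ge\mathrm{poly}(r/\eps)$. In particular, every class that is learnable under pure DP is learnable with $O(\log T)$ mistakes, which answers a question of Li, Wang, and Ye.
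\end{abstract}

\section{Introduction}

A deployed classifier is often retrained as personal data arrive, and each new version is visible to the outside world. Private online learning models this situation. The learner publishes a hypothesis in each of $T$ rounds, and the whole sequence of hypotheses must satisfy differential privacy (DP)~\cite{DMNS06}.

Without privacy, one parameter governs the problem. On realizable data, the optimal number of mistakes is the Littlestone dimension $d$ of the class, whatever the horizon~\cite{Lit88}. Sanyal and Ramponi~\cite{SR22} asked what privacy costs in this model. Li, Wang, and Ye~\cite{LWY24} gave a lower bound that applies to essentially every class: a private learner makes $\Omega(d\log T/\eps)$ mistakes.

The general upper bounds are far from this. Under approximate DP, the coefficient of $\log T$ is $d^{9.5}$ against oblivious adversaries~\cite{Lyu26}, and doubly exponential in $d$ against adaptive ones~\cite{LWY25}. Under pure DP, a class is learnable against oblivious adversaries exactly when its representation dimension $r$ is finite. There the known bound grows faster than $\log^2T$, and it was asked in~\cite{LWY24} whether $\log T$ is attainable. We determine the rate of growth, including the coefficient of $\log T$, under both notions of privacy.

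\subsection{Main Results}

\paragraph*{Approximate DP: a tight bound for every class.} We give an $(\eps,\delta)$-DP learner whose expected number of mistakes against any adaptive adversary is
\[
O\left(\frac{d\log(T/\delta)+\mathrm{poly}(d,d^\star)}{\eps}\right),
\]
where $d^\star<2^{d+1}$ is the dual VC dimension (Theorem~\ref{thm:approx}). So for polynomially small $\delta$ and large $T$, every class with at least three hypotheses has optimal mistake bound $\Theta(d\log T/\eps)$, with constants that do not depend on the class. In this regime privacy multiplies Littlestone's bound by $\log T/\eps$, and adaptivity costs only a constant factor.

\paragraph*{Pure DP: the two dimensions multiply.} Against oblivious adversaries we give $\eps$-DP learners with mistake bounds
\[
O\left(\frac{r^2\log T}{\eps}\right)\qquad\text{and}\qquad O\left(\frac{d\,r\log T+\mathrm{poly}(r)}{\eps}\right)
\]
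(Theorems~\ref{thm:rr} and~\ref{thm:dr}). It is known that $d=O(r)$. Throughout this range we construct classes that require $\Omega(d\,r\log T/\eps)$ mistakes (Theorem~\ref{thm:lower}), so both leading terms are optimal in the worst case. Table~\ref{tab} summarizes the results.

\begin{table}[ht]
\caption{Mistake bounds for constant $\eps$ and, in the first two rows, $\delta=T^{-2}$. Additive terms independent of $T$ are omitted.}
\label{tab}
\centering
\resizebox{\columnwidth}{!}{%
\begin{tabular}{llll}
\toprule
Setting & Previous upper bound & This work & Lower bound\\
\midrule
Approximate, oblivious & $\tilde O(d^{9.5}\log^2T)$~\cite{Lyu26} & $O(d\log T)$ & $\Omega(d\log T)$, every nontrivial class~\cite{LWY24}\\
Approximate, adaptive & $2^{2^{O(d)}}\log T$~\cite{LWY25} & $O(d\log T)$ & $\Omega(d\log T)$, every nontrivial class~\cite{LWY24}\\
Pure, oblivious & $\tilde O(r^2\log^2T)$~\cite{LWY24} & $O(d\,r\log T)$ & $\Omega(d\,r\log T)$, worst case (Theorem~\ref{thm:lower})\\
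Pure, adaptive, finite $\HH$ & $O(\log|\HH|\log T)$~\cite{LWY24} & $O(d\log T)$ & $\Omega(d\log T)$, every nontrivial class~\cite{LWY24}\\
\bottomrule
\end{tabular}}
\end{table}

\subsection{Related Work}

Private PAC learnability is characterized by the Littlestone dimension under approximate DP~\cite{ABLMM22} and by the representation dimension under pure DP~\cite{BNS19,FX14}. Moran and Yan~\cite{MY26} recently obtained an approximate-DP PAC learner with sample complexity nearly linear in $d$. They add a rank bonus to the score of a hypothesis, and show that the majority of a nearly unanimous family has higher rank than its members. Section~\ref{sec:approx} uses their rank and this argument, together with the method of Malliaris and Shelah~\cite{MS14} for finding nearly unanimous families.

Golowich and Livni~\cite{GL21} proved that Littlestone classes are privately online learnable, with $2^{2^{O(d)}}\log T$ mistakes against oblivious adversaries. This was extended to adaptive adversaries in~\cite{LWY25}. Lyu~\cite{Lyu26} proved the oblivious bound $\tilde O(d^{9.5}\log T\log(1/\delta)/\eps)$ and asked for the tight rate. Other lower bounds appear in~\cite{CLNSS24,DSS24,San26}, and these also treat larger $\delta$.

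Our learners change their hypothesis only when the sparse vector technique reports enough mistakes, as in~\cite{AFKT23,Lyu26,BF26}. The learner of Theorem~\ref{thm:rr} is close to the private Winnow algorithm of Bun and Fang~\cite{BF26}, which also publishes a vote of samples from multiplicative weights. The main new ingredients are the slope score of Section~\ref{sec:approx}, the passage from entropy regularization to pure DP in Section~\ref{sec:pure}, and the lower bound of Section~\ref{sec:lower}.

\section{Preliminaries}

\paragraph*{Notation.} Throughout, $T\ge2$ and $0<\eps\le1$, and hidden constants are absolute. We write $\|\cdot\|$ for the supremum norm of a function on the domain $\X$, and $\conv(\FF)$ for the finite convex combinations of members of $\FF$. The error of $f:\X\to[0,1]$ on an example $z=(x,y)$ is $\err_z(f)=|f(x)-y|$, and $\err_S(f)=\sum_{z\in S}\err_z(f)$. Examples carry their arrival times, so a set of examples may repeat a pair $(x,y)$. Two such sets are \emph{adjacent} if they differ by inserting, deleting, or replacing one example. Ties in a majority vote go to $1$.

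\subsection{Online Learning}

Fix a class $\HH\subseteq\{0,1\}^\X$. In round $t\in[T]$ the learner publishes $h_t\in\{0,1\}^\X$ and then receives $z_t=(x_t,y_t)$. It makes a mistake if $h_t(x_t)\ne y_t$. An \emph{oblivious} adversary fixes the stream in advance. An \emph{adaptive} adversary may choose $z_t$ after seeing $h_1,\dots,h_t$; such adversaries are called strong in~\cite{LWY24}. The \emph{mistake bound} is the largest expected number of mistakes against an adversary whose stream is always realizable, that is, consistent with some member of $\HH$.

The Littlestone dimension is defined by $\ld(\emptyset)=-1$, $\ld(\FF)\ge0$ for $\FF\ne\emptyset$, and $\ld(\FF)\ge k+1$ if some $x$ splits $\FF$ by label into two classes of dimension at least $k$. The Standard Optimal Algorithm (SOA) makes at most $\ld(\FF)$ mistakes, and no deterministic learner does better~\cite{Lit88}. The dual VC dimension of $\FF$ is the largest $k$ for which some $f_1,\dots,f_k\in\FF$ make $x\mapsto(f_1(x),\dots,f_k(x))$ onto $\{0,1\}^k$.

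\begin{definition}[Representation Dimension~\cite{BNS19}]
$\repd(\HH)$ is the least $\ln N$ for which there is a random set of at most $N$ functions with the following property. For every $h\in\HH$ and every distribution on $\X$, with probability at least $3/4$ some function in the set disagrees with $h$ on mass at most $1/4$.
\end{definition}

We write $d=\ld(\HH)$ and assume $1\le d<\infty$. We write $d^\star$ for the dual VC dimension of $\HH$ and $r$ for $\repd(\HH)$, each raised to $1$ if it is smaller. It is known that $d^\star<2^{d+1}$~\cite{Ass83} and $d=O(r)$~\cite{FX14}.

\subsection{Differential Privacy}

A learner is $(\eps,\delta)$-DP if, for all streams differing in one round and all events $O$, the two distributions of $(h_1,\dots,h_T)$ satisfy $\Pr_0[O]\le e^\eps\Pr_1[O]+\delta$. The streams need not be realizable. The case $\delta=0$ is called pure DP, or $\eps$-DP.

Against adaptive adversaries we use the definition of~\cite{JRSS23}. In one round of its choice the adversary submits two examples. The learner receives the first in world $0$ and the second in world $1$. The inequality above must hold for the adversary's views in the two worlds.

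We will compare our results with the following case of~\cite[Theorem 4.4]{LWY24}. Call $\HH$ \emph{nontrivial} if it has two distinct members that agree at some point. Every class with at least three members is nontrivial.

\begin{theorem}[\cite{LWY24}]\label{thm:lwy}
Let $\HH$ be nontrivial, $T>d^2$, $\eps\ge T^{-1/4}\ln T$, and $\delta\le\eps/T$. Every $(\eps,\delta)$-DP learner for $\HH$ has mistake bound $\Omega(d\log T/\eps)$ against oblivious adversaries.
\end{theorem}

\section{Learning in $O(d)$ Phases}\label{sec:phases}

All our learners follow Algorithm~\ref{alg:main}. They hold a hypothesis until it has made about $K$ mistakes, and then ask a rule $\Rel$ for a new one. After $P$ such phases they discard their data and start again. Because of these restarts, $\Rel$ only needs to work with constant probability per epoch.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwInput{horizon $T$; privacy parameter $\eps$; integers $P,K$; a rule $\Rel$}
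\While(\tcp*[f]{one epoch}){rounds remain}{
$S\gets\emptyset$\;
\For(\tcp*[f]{one phase}){$i=1,\dots,P$}{
$g\gets\Rel(S)$\;
Start a \emph{counter}: an instance of $\AT$ with parameter $\eps/2$ and threshold $2K$\;
\Repeat{the counter fires}{
Publish $g$, receive an example, and add it to $S$ if $g$ errs on it\;
Query the counter with the number of mistakes in this phase\;
Halt if this was round $T$\;
}}}
\caption{The phased learner}\label{alg:main}
\end{algorithm}

A phase is \emph{regular} if its counter fires and it contains between $K$ and $3K$ mistakes. An epoch is \emph{exhausted} if it consists of $P$ regular phases.

\begin{lemma}\label{lem:template}
Let $K\ge(16/\eps)\ln(8T^2)$.
\begin{enumerate}
\item Suppose each call of $\Rel$, given some data-independent randomness, picks from a finite set and is $\eps/(2P)$-DP with respect to adjacent sets. Then Algorithm~\ref{alg:main} is $\eps$-DP, also against adaptive adversaries.
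\item Suppose each epoch, given the history before it, is exhausted with probability at most $1/4$. Then the expected number of mistakes is at most $6PK+1$.
\end{enumerate}
\end{lemma}

Each phase already costs order $\log T/\eps$ mistakes, so we can afford only $O(d)$ phases. The SOA makes this few updates, but a single example can change its output completely. We need a rule that makes the same progress even when it is followed only approximately. We get one by maximizing a strongly concave function. Its construction is in the spirit of Pisier's martingale renorming~\cite{Pis75}, which was brought to online learning in~\cite{SST11}.

\begin{lemma}\label{lem:reg}
Let $\FF\ne\emptyset$ have $\ld(\FF)\le d$, and put $C_0=16000$ and $\lambda=32C_0d$. There is a concave, $\lambda$-Lipschitz function $R:\conv(\FF)\to[0,C_0d]$ such that
\[
R\Big(\frac{f+f'}2\Big)\ge\frac{R(f)+R(f')}2+2\qquad\text{whenever }\|f-f'\|\ge\frac14 .
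\]
\end{lemma}

We may add to $R$ any concave bonus of range $O(d)$ and keep these properties, apart from the Lipschitz bound. Later we choose the bonus to make private release cheap.

\begin{definition}
Let $\FF\supseteq\HH$ have Littlestone dimension $d$. A \emph{model} over $\FF$ consists of a convex set $\CC$, an affine map $c\mapsto f_c\in\conv(\FF)$ whose image contains $\HH$, and a concave bonus $b:\CC\to[0,2d]$. Put
\[
L_S(f)=\err_S(f)/K,\qquad G_S(c)=R(f_c)+b(c)-L_S(f_c),\qquad\Psi(S)=\sup_{c\in\CC}G_S(c).
\]
Let $Z$ be the fixed stream if the adversary is oblivious, and the set of all examples otherwise. A hypothesis $g$ is \emph{good for $S$} if there is $c$ with $G_S(c)\ge\Psi(S)-2$ such that $\err_z(f_c)\ge3/8$ for every $z\in Z$ on which $g$ errs.
\end{definition}

Suppose a good hypothesis, with witness $c$, makes $K$ mistakes. Any $c'$ whose predictions are close to those of $c$ loses a constant on these examples. Any other $c'$ was already far from optimal, by strong concavity. So $\Psi$ drops by a constant, and this can happen only $O(d)$ times.

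\begin{lemma}\label{lem:progress}
Fix a model, $P=8(C_0+2)d+1$, and $K\ge(16/\eps)\ln(8T^2)$. Suppose that in each epoch, given the history before it, with probability at least $3/4$ every call $\Rel(S)$ with $|S|\le3PK$ returns a hypothesis good for $S$. Then Algorithm~\ref{alg:main} has mistake bound $O(dK)$.
\end{lemma}

From now on $P$ has this value, except in Theorem~\ref{thm:rr}.

\section{Learning with Approximate Differential Privacy}\label{sec:approx}

We must release near-maximizers of $G_S$ with $K=O(\log(T/\delta)/\eps)$ plus a term independent of $T$ and $\delta$. There are two obstacles. The candidates form an infinite set. Also, a standard private selection from an infinite set costs $\log(1/\delta)$, and we cannot pay this once per phase out of the same data.

\paragraph*{The bonus.} Let $n_0=d+2^{d^\star+1}$. Let $\HB$ be the set of functions $g:\X\to\{0,1\}$ that agree with some member of $\HH$ on each set of at most $n_0$ points. Write $\HH[g,A]$ for the members of $\HH$ that agree with $g$ on $A$. As in~\cite{MY26}, up to a minor variation, the \emph{rank} of $g\in\HB$ is
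\[
\rho(g)=\max\big\{k\in\{0,\dots,d\}:\ \ld(\HH[g,A])\ge k\text{ whenever }|A|\le d+1-k\big\}.
\]
Our model is the set of finitely supported distributions $w$ on $\HB$, with $f_w=\E_{g\sim w}g$ and $b(w)=2\E_{g\sim w}\rho(g)$. We identify a tuple in $\HB^m$ with the uniform distribution on its entries. By sampling, tuples of length $m=O(d^2d^\star)$ come within $1$ of the optimum.

\paragraph*{The slope score.} There can be infinitely many nearly optimal tuples, since one entry of a long tuple hardly matters. We therefore score a tuple by how fast it can be improved \emph{per entry changed}. Let $\dist(w,w')$ be the fraction of coordinates in which two tuples differ, and put
\[
\slope_S(w)=\sup_{w'\in\HB^m\setminus\{w\}}\frac{\big(G_S(w')-G_S(w)\big)_+}{\dist(w,w')},\qquad q_S(w)=\frac K2\big(1-\slope_S(w)\big)_+ .
\]
One example changes the numerator by at most $\dist(w,w')/K$, so the score has low sensitivity. Moreover, few tuples have a positive score. A large family of tuples contains a subfamily that is nearly unanimous in every coordinate. Passing to coordinatewise majorities barely changes its average predictions, yet raises the rank of every entry that changes.

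\begin{lemma}\label{lem:slope}
There are integers $m=O(d^2d^\star)$ and $B$, with $\log B=O(d^4(d^\star)^2)$, such that:
\begin{enumerate}
\item $|q_S(w)-q_{S'}(w)|\le1$ for adjacent $S,S'$.
\item Some tuple has $q_S(w)\ge K/4$. If $q_S(w)>0$, the majority vote of $w$ is good for $S$.
\item Only finitely many tuples have $q_S(w)>0$. If $|S|\le3PK$, at most $B$ do.
\end{enumerate}
\end{lemma}

\paragraph*{Paying for $\delta$ once.} Algorithm~\ref{alg:approx} hashes the tuples into finitely many buckets and selects a bucket under pure DP. It then checks that one tuple leads that bucket by a wide margin, in which case the tuple can be revealed. This is a propose-test-release step~\cite{DL09}. We expect all the checks in an epoch to pass, so one instance of $\AT$ can perform them all, as in~\cite{BTT18}. Only this instance involves $\delta$.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwInput{the set $S$; the epoch's \emph{guard}, an instance of $\AT$ with parameter $\eps/4$ and threshold $-K/32$}
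\lIf{the guard has already fired}{\Return the zero function}
Assign each tuple independently to a uniform bucket in $[M]$, where $M=16PB$\;
For $a\in[M]$, list the positive scores $q_S$ in bucket $a$, append two zeros, and let $Q(a)$ be the largest entry minus the second largest\;
Sample $a$ with probability proportional to $\exp(\eps Q(a)/(16P))$\;
Query the guard with $-Q(a)/2$\;
\lIf{the guard fires or $Q(a)=0$}{\Return the zero function}
\Return the majority vote of the tuple with the highest score in bucket $a$\;
\caption{$\Rel$ under approximate DP}\label{alg:approx}
\end{algorithm}

\begin{theorem}\label{thm:approx}
For $0<\delta\le1/2$, every class $\HH$ has a learner that, against adaptive adversaries, is $(\eps,\delta)$-DP and has mistake bound
\[
O\left(\frac{d\log(T/\delta)+d^6(d^\star)^2}{\eps}\right).
\]
\end{theorem}

Together with Theorem~\ref{thm:lwy}, this determines the rate class by class.

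\begin{corollary}\label{cor:tight}
Fix $c>1$. Let $\HH$ be nontrivial, $\ln T\ge d^5(d^\star)^2$, $\eps\ge T^{-1/4}\ln T$, and $T^{-c}\le\delta\le\eps/T$. Against either kind of adversary, the optimal $(\eps,\delta)$-DP mistake bound for $\HH$ is $\Theta(d\log T/\eps)$. The constants depend only on $c$.
\end{corollary}

\section{Learning with Pure Differential Privacy}\label{sec:pure}

\subsection{Learning Against Oblivious Adversaries}

A pure-DP learner cannot in general identify a hypothesis from an infinite class exactly. Ours will instead publish a vote of randomized approximations. Let $V$ be a random \emph{seed} that specifies a list $v_1,\dots,v_N$ of Boolean functions. A \emph{kernel} $p$ assigns to each seed a distribution $p(\cdot\mid V)$ on $[N]$. Its mean prediction is $\bar p(x)=\E_V\sum_ip(i\mid V)v_i(x)$. The next lemma is essentially the connection between representation dimension and one-way communication of Feldman and Xiao~\cite{FX14}.

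\begin{lemma}\label{lem:seed}
If $r<\infty$, there is a random seed with $d\le\ln N=O(r)$ such that every $h\in\HH$ has a kernel $p$ with $\|\bar p-h\|\le1/16$.
\end{lemma}

The reduction in~\cite{LWY24} builds one list containing a perfect expert. That list has size $T^{O(r)}$, which is the source of the second factor of $\log T$. We instead run multiplicative weights separately on $O(\log T)$ short lists, sample one function from each, and publish their majority. This needs only $O(r)$ phases.

\begin{theorem}\label{thm:rr}
If $r<\infty$, then $\HH$ has an $\eps$-DP learner with mistake bound $O(r^2\log T/\eps)$ against oblivious adversaries.
\end{theorem}

To reduce the number of phases to $O(d)$, we use Lemma~\ref{lem:progress} with entropy as the bonus. Let $\Ent(p)$ be the expected Shannon entropy of $p(\cdot\mid V)$, in nats, and let $\beta=(\ln N)/d\ge1$. The model is
\begin{equation}\label{eq:model}
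\CC=\big\{(f,p):\ f\in\conv(\HH),\ \|\bar p-f\|\le1/16\big\},\qquad b(f,p)=\Ent(p)/\beta .
\end{equation}
Let $p_S$ be the kernel of a suitably chosen near-maximizer. The entropy bonus ensures that deleting $DK$ examples from $S$ moves $p_S$ by at most about $\beta D$ in KL divergence. Pure DP needs much more: a bound on every likelihood ratio, for deletions and insertions alike.

We close this gap by sampling many times at once. Draw seeds $V_1,\dots,V_\ell$, and give $\mathbf i\in[N]^\ell$ the weight $\mu_S(\mathbf i)=\prod_j(p_S(i_j\mid V_j)+\vartheta)$, for a small $\vartheta>0$. By the law of large numbers, the KL bound becomes a bound on likelihood ratios at typical $\mathbf i$. We force such a bound at all $\mathbf i$ by taking two envelopes, with $\theta=\beta\ell/K$:
\begin{equation}\label{eq:envelope}
\mu^-_S(\mathbf i)=\min_{S'\subseteq S}\mu_{S'}(\mathbf i)\,e^{\theta|S\setminus S'|},\qquad
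\nu_S(\mathbf i)=\max_{S'\subseteq S}\mu^-_{S'}(\mathbf i)\,e^{-\theta|S\setminus S'|}.
\end{equation}
The rule $\Rel$ samples $\mathbf i$ with probability proportional to $\nu_S(\mathbf i)$ and returns the majority of the $\ell$ selected functions.

Like the Lipschitz extensions based on down-sensitivity in~\cite{RS16,LRSS25}, these envelopes look only at subsets of $S$. We arrange that the subsets produce few distinct kernels. A union bound then shows that the envelopes do not destroy accuracy.

\begin{theorem}\label{thm:dr}
If $r<\infty$, then $\HH$ has an $\eps$-DP learner with mistake bound $O\big((d\,r\log T+r^8)/\eps\big)$ against oblivious adversaries.
\end{theorem}

\subsection{Learning Against Adaptive Adversaries}

Li, Wang, and Ye~\cite{LWY24} proved that point functions over $\mathbb N$ cannot be learned under pure DP against an adaptive adversary, and noted that this extends to every infinite class. For finite classes we can apply the exponential mechanism to tuples directly. The leading term again matches Theorem~\ref{thm:lwy}.

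\begin{theorem}\label{thm:finite}
Every finite class $\HH$ has a learner that, against adaptive adversaries, is $\eps$-DP and has mistake bound $O\big((d\log T+d^4d^\star\log|\HH|)/\eps\big)$.
\end{theorem}

\section{A Lower Bound under Pure Differential Privacy}\label{sec:lower}

We now show that the product $d\,r\log T$ is necessary. Suppose first that the target has $k$ secret positive points, and that positive examples are rare among uniformly random negative ones. An accurate hypothesis must cover most of the secret points while covering only a $T^{-\Omega(1)}$ fraction of the domain. It therefore reveals $\Omega(k\log T)$ nats about the secret. Under pure DP, each positive example pays for only $\eps$ nats.

Next we make the learner pay this price $s$ times, while adding only $O(s)$ to the representation dimension. There are $2^s$ independent secrets, and the target uses just one of them. Positive examples are consistent with all the secrets that are still alive, so the learner cannot tell which one matters. After each stage a random half of the secrets dies, and on average at least half of the information revealed in that stage is wasted.

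Finally, we draw the secrets from a random code. Any three positive points determine a codeword, which keeps the Littlestone dimension at $O(s)$. But the alphabet is so large that the learner cannot afford to reveal even one point exactly. At the precision it can afford, the $k$ points look independent.

\begin{theorem}\label{thm:lower}
For all integers $1\le s\le k$ there is a class with Littlestone dimension $O(s)$ and representation dimension $O(k)$ such that, whenever $T\ge(250sk/\eps)^3$, every $\eps$-DP learner has mistake bound at least $sk\ln T/(1024\eps)$ against oblivious adversaries.
\end{theorem}

\paragraph*{Comparing to the upper bounds.} Taking $s=k$ shows that Theorem~\ref{thm:rr} is optimal for all $T\ge\mathrm{poly}(r/\eps)$. Since pure-DP PAC learning with constant parameters takes $\Theta(r)$ examples~\cite{BNS19}, the online problem is quadratically harder in $r$. Taking general $s\le k$ shows that Theorem~\ref{thm:dr} is optimal for large $T$.

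Taking $s=1$ separates the two notions of privacy on classes that are learnable under both. These classes need $\Omega(k\log T/\eps)$ mistakes under pure DP, with $k$ arbitrarily large. With $\delta=T^{-2}$, Theorem~\ref{thm:approx} learns them with $O(\log T/\eps)$ mistakes.

\section{Discussion}

We have determined how fast the mistakes of an optimal private online learner grow with the horizon. The results have the following limits.

\paragraph*{Short horizons.} The additive term in Theorem~\ref{thm:approx} can be exponential in $d$. For such classes and moderate $T$, the bound of~\cite{Lyu26} is better against oblivious adversaries. Similarly, we show that Theorem~\ref{thm:dr} is tight only when $\log T\ge\mathrm{poly}(r)$.

\paragraph*{Individual classes under pure DP.} For a nontrivial class, the coefficient of $\log T/\eps$ lies between $d$ and $d\,r$ up to constants. Finite classes attain the first value, and the classes of Theorem~\ref{thm:lower} attain the second. We do not know a parameter that gives the coefficient for every class.

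\paragraph*{Efficiency.} Our learners are improper, and we make no claim about their running time.

\appendix

\section{Additional Preliminaries}

The algorithm $\AT$ with parameter $\eps'$ adds Laplace noise of scale $2/\eps'$ to its threshold, once. It adds fresh Laplace noise of scale $4/\eps'$ to each query. It \emph{fires}, and stops, at the first noisy query that reaches the noisy threshold.

\begin{fact}[\cite{DR14}]\label{fact:at}
If two sequences of query values differ by at most $1$ in each position, then the probabilities of any given sequence of answers differ by a factor of at most $e^{\eps'}$.
\end{fact}

\begin{fact}[Exponential Mechanism~\cite{MT07}]\label{fact:em}
Suppose a score on $M$ candidates changes by at most $\Delta$ between adjacent sets. Sampling a candidate with probability proportional to $\exp(\theta\cdot\mathrm{score})$ is $2\theta\Delta$-DP. With probability at least $1-\zeta$, the sampled score is within $\theta^{-1}\ln(M/\zeta)$ of the maximum.
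\end{fact}

\begin{fact}[Uniform Convergence~\cite{Tal94}]\label{fact:vc}
Take $m$ independent samples from a distribution on a finite set. Over a class of Boolean functions of VC dimension at most $v$, where $v\ge1$, the largest deviation of an empirical mean from its true mean has expectation $O(\sqrt{v/m})$.
\end{fact}

We also use Hoeffding's inequality, and the following form of the Donsker--Varadhan inequality. Let $X,Y$ be finite random variables. If $\E_Xe^{\psi(X,y)}\le2$ for every fixed $y$, then $I(X;Y)\ge\E\psi(X,Y)-\ln2$.

\section{Proofs from Section~\ref{sec:phases}}

\subsection{Proof of Lemma~\ref{lem:template}}

\begin{proof}
For part 1, fix the adversary's coins and the data-independent randomness. A transcript records the released hypotheses and the answers of the counters. In each world, the transcript determines all examples, all sets $S$, and all queries. Its probability is a product with one factor for each call and one for each counter.

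Given the transcript, the worlds differ in a single example, which belongs to one phase of one epoch. Only that phase's counter and that epoch's calls have different factors. The queries to this counter differ by at most $1$, and the inputs to each call are equal or adjacent. By Fact~\ref{fact:at}, the ratio of the two probabilities is at most $e^{\eps/2}e^{P\cdot\eps/(2P)}=e^\eps$.

For part 2, the counters draw at most $2T$ Laplace variables, each of scale at most $8/\eps$. Some of them exceeds $K/2$ in magnitude with probability at most $2Te^{-\eps K/16}\le1/(4T)$. If none does, a counter cannot fire below $K$ and must fire at $3K$. In that case every epoch has at most $3PK$ mistakes.

An epoch is followed by another only if it is exhausted or one of its counter noises exceeds $K/2$ in magnitude. This has conditional probability at most $1/2$, so the expected number of epochs is at most $2$. The expected number of mistakes is therefore at most $2\cdot3PK+T/(4T)$.
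\end{proof}

\subsection{Proof of Lemma~\ref{lem:reg}}

\begin{proof}
A \emph{splitting tree} for $f$ is a finite full binary tree labeled by elements of $\conv(\FF)$, in which the root is labeled $f$ and each internal label is the average of its children's labels. An internal node is \emph{wide} if its children's labels are at distance more than $1/8$. Let $W$ be the number of wide nodes on a random walk from the root that chooses each child with probability $1/2$. Let $R_0(f)$ be the supremum of $\E W$ over splitting trees for $f$. Joining two trees under a new root gives
\begin{equation}\label{eq:R0}
R_0\Big(\frac{f+f'}2\Big)\ge\frac{R_0(f)+R_0(f')}2+\I\big[\|f-f'\|>1/8\big].
\end{equation}

\emph{We first show that $R_0\le8000d$.} Fix a tree. At each wide node, choose a point $x$ and name the children's labels $f_+,f_-$ so that $f_+(x)-f_-(x)>1/8$. The walk meets points $x_1,\dots,x_W$ and chooses fair signs $\sigma_1,\dots,\sigma_W$. At the leaf, draw $h\in\FF$ from a finitely supported distribution whose mean is the leaf's label. Given that the walk reaches a node, the mean of $h$ is that node's label. Hence
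\begin{equation}\label{eq:corr}
\E\sum_{t\le W}\sigma_th(x_t)\ge\E W/16 .
\end{equation}

Following~\cite{BPS09}, generate bits $e_1,\dots,e_W$ by perturbing the SOA for $\FF$. The bit $e_t$ is its prediction at $x_t$ after the history $(x_1,e_1),\dots,(x_{t-1},e_{t-1})$, flipped independently with probability $\kappa=2^{-11}$. On an unrealizable history, take the prediction to be $0$. The sign $\sigma_t$ is independent of $e_t$ and of the past, and $\cosh(1/16)\le e^{1/512}$. Therefore
\[
\E\exp\Big(\sum_{t\le W}\frac{\sigma_te_t}{16}-\frac W{512}\Big)\le1 .
\]
The SOA makes at most $d$ mistakes on labels given by $h$. So, given the walk and $h$, we have $e_t=h(x_t)$ for all $t$ with probability at least $\kappa^d(1-\kappa)^W\ge\kappa^de^{-W/1024}$. Restrict the expectation to this event, and apply Jensen's inequality and~\eqref{eq:corr}:
\[
0\ge d\ln\kappa+\Big(\frac1{256}-\frac1{512}-\frac1{1024}\Big)\E W .
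\]
Thus $\E W\le1024\cdot11\ln2\cdot d\le8000d$.

\emph{We now smooth $R_0$.} Put $R(f)=\sup_{g\in\conv(\FF)}\big[2R_0(g)-\lambda\|f-g\|\big]$. This function is $\lambda$-Lipschitz and takes values in $[0,C_0d]$. Terms with $\|f-g\|>1/32$ are negative and can be dropped. Given $f$ and $f'$, take $g$ and $g'$ within $1/32$ of them, use $(g+g')/2$ in the supremum for $(f+f')/2$, and apply~\eqref{eq:R0}. This shows that $R$ is midpoint concave, and so concave by continuity. If $\|f-f'\|\ge1/4$, then $\|g-g'\|\ge3/16$, and~\eqref{eq:R0} contributes the additional $2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:progress}}

\begin{proof}
Consider a regular phase that starts with the set $S$ and uses a hypothesis good for $S$, with witness $c$. Let $U$ be its set of mistakes. Then $|U|\ge K$, and $\err_z(f_c)\ge3/8$ for all $z\in U$. We claim that $\Psi(S\cup U)\le\Psi(S)-1/8$.

Take any $c'\in\CC$. If $\err_z(f_{c'})\ge1/8$ for all $z\in U$, then $G_{S\cup U}(c')\le G_S(c')-1/8\le\Psi(S)-1/8$. Otherwise $\|f_c-f_{c'}\|\ge1/4$, and Lemma~\ref{lem:reg} gives
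\[
\Psi(S)\ge G_S\Big(\frac{c+c'}2\Big)\ge\frac{\Psi(S)-2+G_S(c')}2+2 .
\]
Then $G_{S\cup U}(c')\le G_S(c')\le\Psi(S)-2$. This proves the claim.

We have $\Psi(\emptyset)\le(C_0+2)d<P/8$, while $\Psi(S)\ge0$ for every realizable $S$. So an exhausted epoch must use a hypothesis that is not good. All calls in such an epoch have $|S|\le3PK$, so this has probability at most $1/4$. Now apply Lemma~\ref{lem:template}.
\end{proof}

\section{Proofs from Section~\ref{sec:approx}}

\subsection{Proof of Lemma~\ref{lem:slope}}

The class $\HB$ contains $\HH$. Each path in a shattered tree of depth $d+1$ involves at most $n_0$ points, so such a tree for $\HB$ would also be shattered by $\HH$. Thus $\ld(\HB)=d$. Likewise, dual VC dimension $d^\star+1$ is witnessed on $2^{d^\star+1}\le n_0$ points, so $\HB$ has dual VC dimension at most $d^\star$.

Given a distribution $w$ in the model, let $\hat w$ be a tuple of $m$ independent samples from it. By Fact~\ref{fact:vc}, a suitable $m=O(\lambda^2d^\star)$ gives $\lambda\,\E\|f_{\hat w}-f_w\|\le1$. The bonus and the loss are affine and $R$ is $\lambda$-Lipschitz, so $\E G_S(\hat w)\ge G_S(w)-1$. Hence
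\begin{equation}\label{eq:tuples}
\sup_{w\in\HB^m}G_S(w)\ge\Psi(S)-1 .
\end{equation}

\begin{proof}[Proof of parts 1 and 2]
We have $\|f_w-f_{w'}\|\le\dist(w,w')$. So each example contributes at most $\dist(w,w')/K$ in absolute value to $G_S(w')-G_S(w)$. Between adjacent sets, the slope changes by at most $2/K$ and the score by at most $1$.

Distinct tuples are at distance at least $1/m$. A tuple within $1/(2m)$ of the supremum in~\eqref{eq:tuples} therefore has slope at most $1/2$, and score at least $K/4$.

If $q_S(w)>0$, the slope of $w$ is less than $1$, so no tuple improves on $w$ by more than $1$. By~\eqref{eq:tuples}, $G_S(w)\ge\Psi(S)-2$. Wherever the majority vote of $w$ errs, $f_w$ has error at least $1/2$. So this vote is good for $S$.
\end{proof}

\begin{proof}[Proof of part 3]
Let $\eta=1/(2n_0+\lambda+|S|/K)$. We show that at most $((d+1)\eta^{-d})^m$ tuples have a positive score. When $|S|\le3PK$ we have $\log(1/\eta)=O(d^\star+\log d)$, which gives the stated $B$.

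Suppose that $F$ is a larger finite set of such tuples. Keep the largest subset on which the vector of $m$ ranks is constant, so that $|F|>\eta^{-dm}$. Let $F_j$ be the set of functions that occur in coordinate $j$ of the current set $F$. Apply the following steps for as long as either is possible.
\begin{enumerate}
\item[(a)] Suppose that for some $j$ and $x$, each label at $x$ is taken by the $j$th entry of at least an $\eta$ fraction of the tuples. For one of the labels, the corresponding part of $F_j$ has smaller Littlestone dimension than $F_j$. Keep the tuples with that label.
\item[(b)] Suppose that $|F_j|>1$ and one function is the $j$th entry of more than half of the tuples. Keep those tuples.
\end{enumerate}
Each step keeps at least an $\eta$ fraction of $F$ and lowers $\sum_j\ld(F_j)$, which starts at no more than $dm$. So more than one tuple remains at the end, and $J=\{j:|F_j|>1\}$ is nonempty.

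Let $g_j$ be the pointwise majority of the $j$th entries of the remaining tuples. For $j\notin J$ it is their common entry. Fix $j\in J$, and let $k$ be the common rank of the members of $F_j$. Since (a) does not apply, at each point fewer than an $\eta$ fraction of the entries disagree with $g_j$. So on any set $A$ of at most $n_0$ points, more than half of the entries agree with $g_j$. Since (b) does not apply, these include two distinct functions $g',g''$. In particular, $g_j\in\HB$.

Now let $|A|\le d-k$, and let $x$ be a point where the corresponding $g'$ and $g''$ differ. The classes $\HH[g',A\cup\{x\}]$ and $\HH[g'',A\cup\{x\}]$ both have dimension at least $k$. They lie in $\HH[g_j,A]$ and take opposite labels at $x$. Hence $\ld(\HH[g_j,A])\ge k+1$. The case $A=\emptyset$ shows $k+1\le d$, and so $\rho(g_j)\ge k+1$.

Let $w^\ast=(g_1,\dots,g_m)$, and let $\bar w$ be the average of the remaining tuples, viewed as distributions. We have shown that
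\[
\|f_{w^\ast}-f_{\bar w}\|\le\eta|J|/m\qquad\text{and}\qquad b(w^\ast)\ge b(\bar w)+2|J|/m .
\]
The function $R-L_S$ is $(1/\eta)$-Lipschitz, so $G_S(w^\ast)\ge G_S(\bar w)+|J|/m$. By concavity, some remaining tuple $w$ has $G_S(w)\le G_S(\bar w)$. Then $w\ne w^\ast$ and
\[
G_S(w^\ast)-G_S(w)\ge|J|/m\ge\dist(w,w^\ast).
\]
This gives $q_S(w)=0$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:approx}}

\begin{proof}
Run Algorithm~\ref{alg:main} with Algorithm~\ref{alg:approx}, starting a new guard in each epoch. Only the buckets of the finitely many tuples with a positive score are ever read. Take
\[
K=\big\lceil C\big(\ln(T/\delta)+P\ln(PB)\big)/\eps\big\rceil
\]
for a large absolute constant $C$. The guards draw at most $2T$ Laplace variables, each of scale at most $16/\eps$. So, except with probability $\delta/4\le1/8$, all of them have magnitude at most $K/128$. When a guard's noises obey this bound, comparing its query with its threshold shows that
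\begin{equation}\label{eq:guard}
\text{it fires if }Q(a)\le K/32,\qquad\text{and it does not fire if }Q(a)\ge K/8 .
\end{equation}

\emph{Mistakes.} Consider a call with $|S|\le3PK$ that is made before the guard has fired, and condition on the past. By Lemma~\ref{lem:slope}, some tuple has score at least $K/4$. It shares its bucket with another tuple of positive score with probability at most $B/M=1/(16P)$. If it does not, then $\max_aQ(a)\ge K/4$. By Fact~\ref{fact:em}, except with probability $1/(16P)$, the sampled bucket then satisfies
\[
Q(a)\ge K/4-(16P/\eps)\ln(16PM)\ge K/8 .
\]
Take a union bound over the at most $P$ calls of the epoch and over its guard's noise. With probability at least $3/4$, every call with $|S|\le3PK$ passes the guard and returns the vote of a tuple with a positive score. Such a vote is good, so Lemma~\ref{lem:progress} gives the mistake bound $O(dK)$. This is the bound in the theorem.

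\emph{Privacy.} Fix the adversary's coins and the bucket assignments. Let the transcript $\tau$ record the sampled buckets, the answers of the guards and counters, and the returned hypotheses. In world $j\in\{0,1\}$, the transcript determines all examples, scores, and queries. Since the sources of noise are independent,
\[
\Pr\nolimits_j[\tau]=\Pi_j(\tau)\,I_j(\tau).
\]
Here $\Pi_j(\tau)$ is the product, over all bucket selections, guards, and counters, of the probability of the recorded answers. The factor $I_j(\tau)\in\{0,1\}$ indicates that the recorded hypotheses are those that Algorithm~\ref{alg:approx} prescribes for these answers in world $j$.

By Lemma~\ref{lem:slope}, $Q$ changes by at most $2$ between adjacent sets. The differing example affects one counter, one guard, and at most $P$ selections. By Facts~\ref{fact:at} and~\ref{fact:em},
\[
\Pi_0(\tau)\le\exp\Big(\frac\eps2+\frac\eps4+P\cdot\frac\eps{4P}\Big)\Pi_1(\tau)=e^\eps\,\Pi_1(\tau).
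\]

Call $\tau$ \emph{safe} if, in world $0$, we have $Q(a)>2$ in every call that passes the guard. In such a call, the leading tuple of bucket $a$ is the unique leader in world $1$ too, and its score stays positive, because each score moves by at most $1$. All other calls return the zero function in both worlds. So $I_0(\tau)\le I_1(\tau)$ for safe $\tau$.

By~\eqref{eq:guard} and $K\ge64$, the transcript in world $0$ is unsafe with probability at most $\delta$. Hence $\Pr_0[O]\le e^\eps\Pr_1[O]+\delta$ for every event $O$. Averaging over the fixed randomness completes the proof.
\end{proof}

\section{Proofs from Section~\ref{sec:pure}}

\subsection{Proof of Lemma~\ref{lem:seed}}

\begin{proof}
Start with the random set from the definition of $\repd$, padded to a list of fixed length $N_0\le e^r$. Fix $h\in\HH$ and a finitely supported distribution on $\X$. The kernel that picks the best entry of the list has average error at most $\frac34\cdot\frac14+\frac14=\frac7{16}$.

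The kernels form a convex, weakly compact subset of $L^2$, and the error at each point is an affine, weakly continuous function of the kernel. By the minimax theorem, for every finite set of points some kernel has error at most $7/16$ at each of them. By compactness, one kernel achieves this on all of $\X$.

Now take a constant number of independent seeds, and list all majority votes formed from one entry per seed. By Hoeffding's inequality, the product kernel has error at most $1/16$ at every point. Finally, pad the list so that $\ln N\ge d$. Since $d=O(r)$, we still have $\ln N=O(r)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rr}}

\begin{proof}
We may assume $r\le T$, as the bound is trivial otherwise. Put
\[
P=\lfloor24\ln N\rfloor+1,\qquad\ell=\lceil32\ln(4PT)\rceil,\qquad K=\lceil2P\ell/\eps\rceil,\qquad\theta=1/(3K).
\]
Let $p_S(i\mid V)$ be proportional to $\exp(-\theta\err_S(v_i))$. The rule $\Rel(S)$ draws $\ell$ fresh seeds, samples one function from each according to $p_S$, and returns their majority. Given the seeds, it is $2\theta\ell$-DP, and $2\theta\ell\le\eps/(2P)$. So the learner is $\eps$-DP by Lemma~\ref{lem:template}.

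If an example $z$ of the fixed stream has $\err_z(\bar p_S)<3/8$, the majority errs on it with probability at most $e^{-\ell/32}\le1/(4PT)$. So with probability at least $3/4$, every mistake $z$ of an epoch satisfies $\err_z(\bar p_S)\ge3/8$, where $S$ is the set at the start of its phase. We show that such an epoch is not exhausted.

Let $\Phi(S)=\E_V\ln\sum_i\exp(-\theta\err_S(v_i))$. For a regular phase with mistakes $U$ we have $\theta\err_U(v_i)\le1$. Since $e^{-t}\le1-t/2$ on $[0,1]$,
\[
\Phi(S\cup U)-\Phi(S)=\E_V\ln\sum_ip_S(i\mid V)e^{-\theta\err_U(v_i)}\le-\frac\theta2\err_U(\bar p_S)\le-\frac{3\theta|U|}{16}.
\]
So the final set $S$ of an exhausted epoch would satisfy $\Phi(S)\le\ln N-3\theta|S|/16$. On the other hand, the target's kernel from Lemma~\ref{lem:seed} gives $\Phi(S)\ge-\theta\,\E_V\min_i\err_S(v_i)\ge-\theta|S|/16$. Hence $|S|\le24K\ln N<PK$, a contradiction. By Lemma~\ref{lem:template}, the mistake bound is $O(PK)=O(r^2\log T/\eps)$.
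\end{proof}

\subsection{Proof of Theorem~\ref{thm:dr}}

We first treat $\eps=1$. Use the model~\eqref{eq:model} over $\FF=\HH$. It is convex, its bonus lies in $[0,d]$, and it covers $\HH$ by Lemma~\ref{lem:seed}. For a large absolute constant $C$, put
\begin{gather*}
\ell=\lceil C(\ln T+r^6)\rceil,\qquad K=\lceil8P\beta\ell\rceil,\qquad n=3PK,\qquad\theta=\beta\ell/K,\\
\gamma=1/2000,\qquad\vartheta=\gamma/N,\qquad\alpha=\gamma/(4\beta),\qquad\xi=\gamma\vartheta/(2\beta).
\end{gather*}

\paragraph*{Choosing the kernels.} Let $0<|S|\le n$. The VC dimension of $\HH$ is at most $d$. By Fact~\ref{fact:vc}, we can choose $k_0=O(dP^2/\alpha^2)=O(r^3)$ examples from $S$, with repetition, whose average error times $|S|/K$ is within $\alpha$ of $L_S$ on all of $\HH$. Call this approximation $\tilde L_S$, and put $\tilde L_\emptyset=0$. Both losses are affine, so they are within $\alpha$ on $\conv(\HH)$ as well.

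Let $\tilde G_S(c)=R(f_c)+b(c)-\tilde L_S(f_c)$. Choose $c_S=(f_S,p_S)$ that maximizes $\tilde G_S$ to within $\xi$, by a rule that depends only on the function $\tilde L_S$. For $|S|>n$, put $c_S=c_\emptyset$. These choices do not depend on the seeds drawn by $\Rel$.

As $S'$ ranges over the subsets of a set of size at most $n$, the pair $c_{S'}$ takes at most $\Gamma=(n+1)^{k_0+1}$ values. Since $n=O(r^2\ell)$, we have $\ln\Gamma=O(r^3\log\ell)$.

\begin{claim}\label{cl:private}
For every choice of the seeds, sampling in proportion to $\nu_S$ is $1/(2P)$-DP.
\end{claim}
\begin{proof}
Fix $\mathbf i$, and write $S+z$ for $S$ with a new example $z$. Restricting the minimum in~\eqref{eq:envelope} to sets without $z$ gives $\mu^-_{S+z}\le e^\theta\mu^-_S$ for every $S$. Restricting the maximum in the same way gives $\nu_{S+z}\ge e^{-\theta}\nu_S$.

Conversely, consider the term of $\nu_{S+z}$ indexed by $S'$. If $z\notin S'$, it is $e^{-\theta}$ times a term of $\nu_S$. If $z\in S'$, it is at most $e^\theta$ times the term of $\nu_S$ indexed by $S'\setminus\{z\}$. So $\nu_{S+z}\le e^\theta\nu_S$.

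A replacement therefore changes each weight by a factor of at most $e^{2\theta}$, and each probability by at most $e^{4\theta}$. Finally, $4\theta\le1/(2P)$.
\end{proof}

\begin{claim}\label{cl:kl}
Let $S'\subseteq S$ with $|S|\le n$, and let $D=|S\setminus S'|/K$. Then
\[
\E_V\,\E_{i\sim p_S(\cdot\mid V)}\ln\frac{p_S(i\mid V)+\vartheta}{p_{S'}(i\mid V)+\vartheta}\le\beta D+3\gamma .
\]
\end{claim}
\begin{proof}
Let $\Psi'=\sup\tilde G_{S'}$. The difference $\tilde G_{S'}-\tilde G_S$ takes values in $[-2\alpha,D+2\alpha]$, so
\[
\Psi'-\tilde G_{S'}(c_S)\le D+4\alpha+\xi .
\]
Let $c=(1-\vartheta)c_{S'}+\vartheta c_S$, and let $p$ be its kernel. Writing $\KL$ for the divergence averaged over the seed, we have
\[
\Ent(p)=(1-\vartheta)\Ent(p_{S'})+\vartheta\Ent(p_S)+(1-\vartheta)\KL(p_{S'}\|p)+\vartheta\KL(p_S\|p).
\]
Since $R-\tilde L_{S'}$ is concave, it follows that
\[
\Psi'\ge\tilde G_{S'}(c)\ge(1-\vartheta)(\Psi'-\xi)+\vartheta\,\tilde G_{S'}(c_S)+\frac\vartheta\beta\KL(p_S\|p).
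\]
Thus $\KL(p_S\|p)\le\beta(D+4\alpha+\xi)+\beta\xi/\vartheta\le\beta D+2\gamma$. To finish, note that $p\le p_{S'}+\vartheta$ pointwise, and that $\E_{i\sim p_S}\ln(1+\vartheta/p_S(i\mid V))\le N\vartheta=\gamma$.
\end{proof}

\begin{claim}\label{cl:good}
If $|S|\le n$, then $\Rel(S)$ is good for $S$ with probability at least $1-1/(4P)$.
\end{claim}
\begin{proof}
For each distinct value of $c_{S'}$ with $S'\subseteq S$, choose a largest subset that has this value. Call these at most $\Gamma$ subsets \emph{representatives}.

\emph{The total weight is large.} Given the seeds, call $\mathbf i$ \emph{typical} if
\[
\mu_S(\mathbf i)\le e^{4\gamma\ell+\theta|S\setminus S'|}\mu_{S'}(\mathbf i)\qquad\text{for all }S'\subseteq S .
\]
It suffices to check the representatives. Draw the seeds, and draw each $i_j$ independently from $p_S(\cdot\mid V_j)$. Then $\ln(\mu_S(\mathbf i)/\mu_{S'}(\mathbf i))$ is a sum of $\ell$ independent terms, each of magnitude at most $\omega=\ln(1+1/\vartheta)=O(r)$. By Claim~\ref{cl:kl}, its mean is at most $\theta|S\setminus S'|+3\gamma\ell$. By Hoeffding's inequality and a union bound, $\mathbf i$ is atypical with probability at most $\Gamma e^{-\gamma^2\ell/(2\omega^2)}$.

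For typical $\mathbf i$ we have $\nu_S(\mathbf i)\ge\mu_S^-(\mathbf i)\ge e^{-4\gamma\ell}\prod_jp_S(i_j\mid V_j)$. By Markov's inequality, except with probability $2\Gamma e^{-\gamma^2\ell/(2\omega^2)}$ over the seeds,
\begin{equation}\label{eq:mass}
\sum_{\mathbf i}\nu_S(\mathbf i)\ge\tfrac12e^{-4\gamma\ell}.
\end{equation}

\emph{The bad weight is small.} Given the seeds, call $\mathbf i$ \emph{bad} if its majority vote is not good for $S$. Since $\mu^-_{S'}\le\mu_{S'}$, the weight $\nu_S(\mathbf i)$ is at most the sum of $\mu_{S'}(\mathbf i)e^{-\theta|S\setminus S'|}$ over the representatives. Each $\mu_{S'}$ is $(1+\gamma)^\ell\le e^{\gamma\ell}$ times the product distribution given by the kernel $(p_{S'}+\vartheta)/(1+\gamma)$.

A representative with $|S\setminus S'|>K$ contributes total weight at most $e^{\gamma\ell-\beta\ell}\le e^{\gamma\ell-\ell}$.

For any other representative, $G_S-\tilde G_{S'}$ takes values in $[-1-\alpha,\alpha]$. So $G_S(c_{S'})\ge\Psi(S)-1-2\alpha-\xi\ge\Psi(S)-2$. A bad vote must therefore err on some example $z$ of the stream with $\err_z(f_{S'})<3/8$. For such a $z$, a random seed and a sample from the normalized kernel give the wrong label with probability at most $\frac38+\frac1{16}+\gamma\le\frac9{20}$. The majority of $\ell$ independent trials is then wrong with probability at most $e^{-\ell/200}$.

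Summing over representatives and examples, and averaging over the seeds,
\[
\E\sum_{\mathbf i\text{ bad}}\nu_S(\mathbf i)\le\Gamma\,T\,e^{\gamma\ell-\ell/200}.
\]
Together with~\eqref{eq:mass} and $5\gamma=1/400$, this bounds the probability of a bad output by
\[
2\Gamma e^{-\gamma^2\ell/(2\omega^2)}+2\Gamma\,T\,e^{-\ell/400}.
\]
This is at most $1/(4P)$ once $\ell$ exceeds a large constant multiple of $\ln T+r^5\ln\ell$. That holds when $C$ is large enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dr}]
By Claim~\ref{cl:private} and Lemma~\ref{lem:template}, the learner is $1$-DP. By Claim~\ref{cl:good} and Lemma~\ref{lem:progress}, its mistake bound is $O(dK)=O(d\,r\,\ell)=O(d\,r\log T+r^8)$. Both proofs remain valid if some rounds carry a blank symbol, which never counts as a mistake.

For general $\eps$, keep each example independently with probability $\kappa=\eps/4$, replace the others by blanks, and run this learner. Fix a round, and condition on the coins of all other rounds. Let $\pi$ be the probability of an event when the fixed round is blank. Whatever example arrives in that round, the probability of the event lies in $[(1-\kappa)\pi,(1+2\kappa)\pi]$. Since $(1+2\kappa)/(1-\kappa)\le e^{4\kappa}$, the new learner is $\eps$-DP.

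The hypothesis $h_t$ is independent of the coin of round $t$. So the expected number of mistakes is $1/\kappa$ times the expected number on the kept rounds.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:finite}}

\begin{proof}
Use the model of distributions on $\HH$ with zero bonus. The argument for~\eqref{eq:tuples} applies to $\HH^m$, with $m=O(d^2d^\star)$. Let $\Rel(S)$ sample $w\in\HH^m$ with probability proportional to $\exp(\eps KG_S(w)/(4P))$, and return its majority vote. The score $KG_S$ has sensitivity $1$, so this is $\eps/(2P)$-DP.

Take $K=\lceil(16/\eps)\ln(8T^2)+(4P/\eps)\ln(4P|\HH|^m)\rceil$. By Fact~\ref{fact:em}, with probability at least $1-1/(4P)$ the value $G_S(w)$ is within $1$ of that of the best tuple. The vote is then good for $S$. Lemmas~\ref{lem:template} and~\ref{lem:progress} give the theorem.
\end{proof}

\section{Proofs from Section~\ref{sec:lower}}

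\begin{lemma}\label{lem:code}
Fix $k$. For every large enough $q$, there is a list $C_q$ of words of length $k$ over an alphabet $\Sigma_q$ of size $q$ such that:
\begin{enumerate}
\item Any two distinct words agree in at most two positions.
\item For all $\varphi_1,\dots,\varphi_k:\Sigma_q\to[0,1]$, the means of $\prod_i\varphi_i(a_i)$ over $a\in C_q$ and over $a\in\Sigma_q^k$ differ by at most $q^{-1/10}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $\lceil q^{5/4}\rceil$ independent uniform words. The first property fails with probability $O(q^{5/2}k^3q^{-3})$. By multilinearity, the second need only be checked for Boolean $\varphi_i$. By Hoeffding's inequality, it fails with probability at most $2^{kq+1}\exp(-2q^{21/20})$. Both bounds tend to $0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The class.} Take the alphabets in Lemma~\ref{lem:code} to be disjoint, and let $\Sigma$ be their union. Let $J=\{0,1\}^s$ and $\X=[k]\times\Sigma^J$. The class consists of the functions
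\[
h_{j,a}(i,x)=\I[x_j=a_i],\qquad j\in J,\quad a\in\textstyle\bigcup_qC_q .
\]

If $j$ is known, three mistakes suffice. Predict $1$ only on pairs $(i,x_j)$ already seen to be positive, until three such pairs determine $a$. Weighted majority~\cite{LW94} over these $2^s$ learners makes $O(s)$ mistakes. So the Littlestone dimension is $O(s)$.

For the representation dimension, draw a uniformly random map $\pi:\Sigma\to[16]$. Take the functions $(i,x)\mapsto\I[\pi(x_j)=c_i]$ for $j\in J$ and $c\in[16]^k$. The one with $c_i=\pi(a_i)$ disagrees with $h_{j,a}$ at any fixed point with probability at most $1/16$. By Markov's inequality this is a valid representation, so $\repd\le s\ln2+k\ln16=O(k)$.

\emph{The stream.} Put $p=sk\ln T/(32\eps T)$ and $\Lambda=\ln(1/p)$. The assumption on $T$ gives $p\le T^{-1/2}$ and $\Lambda\ge\frac12\ln T\ge8$. Choose $q$ so large that
\[
2^se^{\Lambda k}q^{-1/10}\le1\qquad\text{and}\qquad T^2/q\le pT/32 .
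\]
Draw $j^\star\in J$ uniformly, and draw independent uniform words $a^j\in C_q$ for $j\in J$. For $u\in[s+1]$, let $A_u$ be the set of strings that agree with $j^\star$ in the first $u-1$ bits. Write $a^A=(a^j)_{j\in A}$ and $a^A_i=(a^j_i)_{j\in A}$.

Divide the rounds into $s$ consecutive stages, each of length at least $T/(2s)$. In each round of stage $u$, draw $(i,x)$ uniformly from $[k]\times\Sigma_q^J$. With probability $p$ the round is \emph{planted}: we overwrite $x_j$ with $a^j_i$ for all $j\in A_u$ and give the label $1$. Otherwise we give the label $0$. The stream is consistent with $h_{j^\star,a^{j^\star}}$ except with probability at most $T/q$.

Fix an $\eps$-DP learner, and let $Y$ be its sequence of hypotheses restricted to the finite set $[k]\times\Sigma_q^J$. In stage $u$, fix a round with the smallest mistake probability. Let $e_u$ be that probability, and let $g_u$ be the restricted hypothesis of that round. Put $I_u=I(a^{A_u};g_u\mid A_u)$.

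\emph{Step 1: privacy limits the information revealed.} Let $\Omega$ consist of the planting coins and the pairs $(i,x)$ before overwriting. It is independent of $(a^J,j^\star)$. Given $(j^\star,\Omega)$, the streams for different values of $a^J$ differ only in planted rounds. By group privacy, the KL divergence between the corresponding distributions of $Y$ is at most $\eps$ times the number of planted rounds. Therefore
\begin{equation}\label{eq:infoupper}
I(a^J;Y\mid j^\star)\le I(a^J;Y\mid j^\star,\Omega)\le\eps pT=\frac{sk\ln T}{32}.
\end{equation}

\emph{Step 2: the stages add up.} By the chain rule and data processing,
\[
I(a^J;Y\mid j^\star)\ge\sum_{u=1}^sI\big(a^{A_u\setminus A_{u+1}};g_u\bigm|a^{A_{u+1}},j^\star\big).
\]
Condition on $A_u$, and let $A',A''$ be its two halves according to bit $u$. The stream up to the end of stage $u$ does not use the remaining bits of $j^\star$, so these bits are independent of $(a^J,g_u)$. Under this conditioning, the $u$th term is therefore
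\[
\tfrac12\big[I(a^{A'};g_u\mid a^{A''})+I(a^{A''};g_u\mid a^{A'})\big]\ge\tfrac12\big[I(a^{A'};g_u)+I(a^{A''};g_u\mid a^{A'})\big]=\tfrac12I(a^{A_u};g_u).
\]
The inequality holds because $a^{A'}$ and $a^{A''}$ are independent. Averaging over $A_u$ gives
\begin{equation}\label{eq:infosum}
I(a^J;Y\mid j^\star)\ge\frac12\sum_{u=1}^sI_u .
\end{equation}

\emph{Step 3: an accurate hypothesis reveals a lot.} We show that $e_u\le p/4$ implies $I_u\ge k\Lambda/2$. Condition on $A_u=A$. For a hypothesis $g$ and $y\in\Sigma_q^A$, let $F_i^g(y)$ be the mean of $g(i,x)$ over those $x\in\Sigma_q^J$ whose restriction to $A$ is $y$. Let $\alpha_i^g$ be the mean of $F_i^g(y)$ over uniform $y$. By convexity,
\[
\E_ye^{\Lambda F_i^g(y)}\le1+\alpha_i^g/p\le e^{\alpha_i^g/p}.
\]

Fix $g$, and replace the words $a^j$, $j\in A$, by uniform words of $\Sigma_q^k$, one at a time. By Lemma~\ref{lem:code}, each replacement changes the mean of $\prod_ie^{\Lambda F_i^g(a_i^A)}$ by at most $e^{\Lambda k}q^{-1/10}$. After all the replacements the $k$ factors are independent. By the choice of $q$,
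\[
\E_{a^A}\prod_ie^{\Lambda F_i^g(a_i^A)}\le\prod_ie^{\alpha_i^g/p}+1\le2\prod_ie^{\alpha_i^g/p}.
\]
So the Donsker--Varadhan inequality applies to $\psi(a^A,g)=\sum_i\big(\Lambda F_i^g(a_i^A)-\alpha_i^g/p\big)$. Averaging over $A_u$ gives
\[
I_u\ge k(\Lambda\tau_u-\alpha_u/p)-\ln2,
\]
where $\tau_u$ and $\alpha_u$ are the probabilities that $g_u$ predicts $1$ on a fresh planted and a fresh unplanted example of stage $u$, respectively.

Now $e_u=p(1-\tau_u)+(1-p)\alpha_u$. If $e_u\le p/4$, then $\tau_u\ge3/4$ and $\alpha_u\le p$. Hence $I_u\ge k(3\Lambda/4-1)-\ln2\ge k\Lambda/2$.

\emph{Conclusion.} If at least $s/2$ stages had $e_u\le p/4$, then~\eqref{eq:infosum} would give $I(a^J;Y\mid j^\star)\ge sk\Lambda/8\ge sk\ln T/16$. This contradicts~\eqref{eq:infoupper}. So in more than $s/2$ stages, every round has mistake probability above $p/4$. The expected number of mistakes is therefore at least $\frac s2\cdot\frac T{2s}\cdot\frac p4=pT/16$.

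Unrealizable streams contribute at most $T^2/q\le pT/32$ to this expectation. Hence some fixed realizable stream causes at least $pT/32=sk\ln T/(1024\eps)$ expected mistakes.
\end{proof}

\end{document}
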